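# Counting local solutions and equilibrium points in random linear bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear bilevel program (LBP) with independent standard Gaussian data, $k$ free variables for the leader, $\ell$ free variables for the follower, $m\ge k+\ell$ constraints in the second level and none in the first. The local solutions of its KKT reformulation, or equilibrium points, are easy to find but need not be local solutions of LBP. We ask how many of each kind there are on average. The expected number of vertex equilibrium points is obtained in closed form. The expected number of local solutions of LBP, leaving aside the optimum of the leader's relaxation, is $\pi^{-k}$ times that number, up to a factor between two constant multiples of $k^{-5/2}$ and $1$. The constants do not depend on $k$, $\ell$ or $m$. A transition follows for large feasible instances. If $k/\ell$ tends to a positive limit below $\rho^*\approx1.445$ and $m\ge2(k+\ell)$, the expected number of local solutions is exponential. If the limit exceeds $\rho^*$, there is at most one local solution with probability tending to one. Nonnegative leader's variables are also treated.

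**Keywords:** Bilevel linear programming, local optimization, equilibrium points, average-case analysis, random cones.

## 1 Introduction

The object of this paper is the linear bilevel program

$$\begin{array}{lll} \text{(LBP)} & \max_{x,y} & c_1^T x + c_2^T y \\ & \text{s.t.} & y \text{ solves } \ \max_y\{\, b^T y : A_1 x + A_2 y \leq a\,\}, \end{array}$$

where $c_1,x\in\mathbb R^k$, $c_2,b,y\in\mathbb R^\ell$, $a\in\mathbb R^m$, $A_1\in\mathbb R^{m\times k}$ and $A_2\in\mathbb R^{m\times\ell}$. Throughout, $k,\ell\ge1$, $d=k+\ell$ and $m\ge d$.

Substituting the KKT conditions for the follower's problem gives a one-level problem (P). Campêlo and Scheimberg (Ref. 1) identified the local solutions of (P) with the equilibrium points of a penalized problem. They showed that two linear programs produce such a point, with both the primal and the dual part a vertex, unless LBP is infeasible or unbounded. They also showed that this point may fail to be a local solution of LBP. The same failure occurs in much more general problems (Refs. 2, 3).

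The known results on local solutions of LBP concern the worst case. There may be exponentially many of them (Ref. 4). It is NP-hard to recognize one (Ref. 5) or to get close to one (Ref. 6), although one can be found in polynomial time when $k=1$ (Ref. 7). These results do not tell whether the failure observed in Ref. 1 is the exception or the rule, nor how many local solutions an ordinary instance has.

Our purpose is to answer both questions, in expectation, when all the data are independent standard Gaussian. Let $N_E$ be the number of vertex equilibrium points. Let $N_L'$ be the number of local solutions of LBP that do not solve the *leader's relaxation* $\max\{c_1^Tx+c_2^Ty:A_1x+A_2y\le a\}$. This convention omits at most one point. We prove that

$$\mathbb E N_E=2^{-m}\binom md\binom dk,\qquad C_1k^{-5/2}\,\pi^{-k}\le\frac{\mathbb E N_L'}{\mathbb E N_E}\le C_2\,\pi^{-k},$$

where $C_1,C_2>0$ are absolute constants. Thus each variable of the leader divides the ratio by about $\pi$, whatever the size of the follower's problem. Comparing $\pi^{-k}$ with $\binom dk$ locates a transition at $k/\ell\approx1.445$. We know of no earlier average-case count of the local solutions of a linear bilevel program. Randomness has been studied in a different sense, with a random follower's cost as part of the model (Ref. 8).

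The Gaussian model and the arguments by changes of sign come from the probabilistic analysis of linear programming (Refs. 9, 10) and from Wendel (Ref. 11). They suffice for equilibrium points but not for local solutions, because one change of sign affects both the slope and the feasibility of an edge. We deal with this dependence through a Gaussian form of Gale duality (compare Ref. 12). It reduces the count to the expected angle of a random simplicial cone in a half-space, a quantity determined by Kabluchko (Refs. 13, 14). Our lower bound counts vertices whose set of multipliers is a small simplex, in the spirit of the results on small cells of random tessellations (Ref. 15).

Section 2 fixes the model and the notation. Section 3 expresses local optimality by sign conditions, and section 4 counts the equilibrium points. Section 5 counts the local solutions and derives the consequences.

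## 2 Preliminaries

Put $z=(x,y)$ and $c=(c_1,c_2)$. Denote by $g_i\in\mathbb R^d$ the rows of $[A_1\ A_2]$, by $q_i\in\mathbb R^\ell$ the rows of $A_2$, and by $w_i(z)=a_i-g_i^Tz$ the slacks. Following Ref. 1, we use the polyhedra

$$Z=\{z:w(z)\ge0\},\qquad S=\{u\in\mathbb R^m_+:A_2^Tu=b\}$$

and their faces

$$S(z)=\{u\in S:u^Tw(z)=0\},\qquad Z(u)=\{z\in Z:u^Tw(z)=0\}.$$

By duality, $z\in Z$ is feasible to LBP iff $S(z)\ne\emptyset$, and LBP is feasible iff $Z$ and $S$ are nonempty. The KKT reformulation is

$$(P)\qquad\max\{c^Tz:\ z\in Z,\ u\in S,\ u^Tw(z)=0\}.$$

A pair $(z,u)$ is an **equilibrium point** if $u\in S$ and $z$ maximizes $c^Tz$ over $Z(u)$. This is the description in Theorem 4.1 of Ref. 1, which does not involve the penalty parameter. It is a **vertex equilibrium point** if $z$ and $u$ are vertices of $Z$ and $S$.

We count the following objects.

- $N_E$ is the number of vertex equilibrium points.
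- $N_P$ is the number of points $z$ such that $(z,u)$ is a local solution of (P) for some $u$.
- $N_L$ is the number of local solutions of LBP.
- $N_L'$ is the number of local solutions of LBP that do not solve the leader's relaxation.

All entries of $A_1,A_2,a,b,c$ are independent $N(0,1)$ variables. Almost surely the data are in *general position*:

1. any $d$ of the vectors $g_1,\dots,g_m,c$ are linearly independent;
2. any $\ell$ of the vectors $q_1,\dots,q_m,b$ are linearly independent;
3. any $d+1$ of the vectors $(g_i,a_i)$ are linearly independent.

We assume this from now on and disregard events of probability zero. Each vertex of $Z$ then has exactly $d$ active constraints, and each vertex of $S$ has exactly $\ell$ positive coordinates. To *flip* row $i$ is to replace $(g_i,a_i)$ by $(-g_i,-a_i)$. Flips preserve the distribution of the data.

Norms of vectors are Euclidean, and $C_1,C_2,\dots$ denote positive absolute constants.

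## 3 Local optimality

The statements of this section are deterministic. They adapt Theorems 3.2, 4.1 and 4.3 of Ref. 1 to free variables and general position. We include the short proofs.

**Proposition 3.1** *The local solutions of (P) are the equilibrium points. A point $z$ is the primal part of one of them if, and only if, it is a vertex of $Z$ and $S(z)\neq\emptyset$.*

**Proof:** If $(z,u)$ is a local solution of (P), then $z$ is a local maximizer on the convex set $Z(u)$, hence a global one. Conversely, let $(z,u)$ be an equilibrium point. A nearby feasible pair $(z',u')$ has $u_i'>0$ whenever $u_i>0$. So $z'\in Z(u)$ and $c^Tz'\le c^Tz$.

The maximizers on $Z(u)$ form a face of $Z$ on which the objective is constant. Since $c$ is not in the span of $d-1$ of the $g_i$, this face is a vertex.

Finally, let $z$ be a vertex with active set $D$ and $S(z)\ne\emptyset$. A vertex of $S(z)$ has a support $J\subseteq D$ such that the $q_j$, $j\in J$, form a basis. Give small positive values to the coordinates in $D\setminus J$ and adjust those in $J$. This yields $u\in S$ with support $D$. Then $Z(u)=\{z\}$, so $(z,u)$ is an equilibrium point. ■

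For a vertex $z$ with active set $D$, define $\gamma\in\mathbb R^D$ by $c=\sum_{i\in D}\gamma_ig_i$. No $\gamma_i$ is zero, and

$$c^Tz'-c^Tz=-\sum_{i\in D}\gamma_iw_i(z')\qquad\forall z'\in\mathbb R^d.\tag{1}$$

Moreover, $S(z)$ can be identified with $\{u\in\mathbb R^D_+:\sum_{i\in D}u_iq_i=b\}$.

**Proposition 3.2** *Every local solution of LBP is a vertex of $Z$. Let $z$ be a vertex with active set $D$.*

*(i) $z$ solves the leader's relaxation iff $\gamma>0$, and in that case it is the only solution.*

*(ii) If $u$ is a vertex of $S$ with support $J$, then $(z,u)$ is an equilibrium point iff $J\subseteq D$ and $\gamma_i>0$ for all $i\in D\setminus J$.*

*(iii) $z$ is a local solution of LBP iff $S(z)\ne\emptyset$ and $u_j>0$ for all $u\in S(z)$ and all $j$ with $\gamma_j<0$.*

**Proof:** A local solution $z$ of LBP maximizes $c^Tz$ over $Z(u)$ for each $u\in S(z)$. So it is a vertex by Proposition 3.1. Near a vertex, the slacks $w_i$, $i\in D$, are coordinates in which $Z$ is the nonnegative orthant. Hence (1) gives (i) and (ii).

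For (iii), suppose that $u\in S(z)$, $u_j=0$ and $\gamma_j<0$. The edge along which only $w_j$ grows lies in $Z(u)$ and improves the objective. Conversely, let $z'$ be feasible, close to $z$ and better than $z$, and take $u\in S(z')$. The slacks outside $D$ are positive at $z'$, so $u\in S(z)$. By (1), some $j\in D$ has $\gamma_j<0$ and $w_j(z')>0$. Then $u_j=0$. ■

## 4 Equilibrium points

Set $p=2^{-m}\binom md$. Expected counts reduce to probabilities at a single vertex as follows.

**Lemma 4.1** *Consider a measurable property of the vectors $(g_i)_{i\in D},b,c$, where $|D|=d$, that does not depend on the order of $D$. The expected number of vertices of $Z$ whose active set has the property is $2^dp$ times the probability that $D=\{1,\dots,d\}$ has it.*

**Proof:** There are $\binom md$ sets $D$. Flipping rows outside $D$ changes neither the property nor the solution of $w_i(z)=0$, $i\in D$. Exactly one of the $2^{m-d}$ choices of flips puts this solution in $Z$. ■

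**Theorem 4.1** *The leader's relaxation has a solution with probability $p$, and*

$$\mathbb E N_E=p\binom dk,\qquad\mathbb E N_P=p\sum_{i=0}^k\binom di,\qquad\Pr(\text{LBP is feasible})=2^{-m}\sum_{i=\ell}^d\binom mi.$$

**Proof:** Let $D=\{1,\dots,d\}$. Flipping row $i\in D$ changes the sign of $\gamma_i$, so $\Pr(\gamma>0)=2^{-d}$. Lemma 4.1 and Proposition 3.2(i) give the first assertion.

For $J\subseteq D$ with $|J|=\ell$, let $u^J$ solve $\sum_{j\in J}u_jq_j=b$. Exactly one of the $2^d$ choices of flips in $D$ gives $u^J>0$ and $\gamma_i>0$ on $D\setminus J$. Summing over $J$ and using Proposition 3.2(ii), we obtain $\mathbb EN_E$.

Recall that $n$ hyperplanes in general position cut an $r$-dimensional affine space into $\sum_{i\le r}\binom ni$ cells. Flips leave the hyperplanes in place and permute the $2^n$ sign vectors. Hence the all-positive cell is nonempty with probability $2^{-n}\sum_{i\le r}\binom ni$. Taking $(n,r)=(d,k)$ for $S(z)$ and using Proposition 3.1, we obtain $\mathbb EN_P$.

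The choices $(n,r)=(m,d)$ and $(m,m-\ell)$ give

$$\Pr(Z\ne\emptyset)=2^{-m}\sum_{i\le d}\binom mi,\qquad\Pr(S=\emptyset)=2^{-m}\sum_{i<\ell}\binom mi.$$

If $S=\emptyset$, Farkas' lemma provides $y\ne0$ with $A_2y\le0$. By general position there is also $y$ with $A_2y<0$, and so $Z\ne\emptyset$. Subtracting the two probabilities finishes the proof. ■

## 5 The number of local solutions

Let $D=\{1,\dots,d\}$. Denote by $\Omega$ the event that the condition of Proposition 3.2(iii) holds and some $\gamma_j$ is negative. By Lemma 4.1 and Theorem 4.1,

$$\frac{\mathbb EN_L'}{\mathbb EN_E}=\frac{2^d\Pr(\Omega)}{\binom dk}.\tag{2}$$

In particular, the ratio does not depend on $m$.

We first describe $\Omega$ by independent vectors. Let $W$ be a $(d+1)\times(k+2)$ matrix with rows $W_0,\dots,W_d$, first column $\zeta$ and last column $\eta$. Its entries are independent and $N(0,1)$, except that $\zeta_0$ is the absolute value of such a variable. Define

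$$\Phi=\{v\in\mathbb R^{k+2}:W_0^Tv=0,\ v_{k+2}=1\},\qquad u_i(v)=W_i^Tv,$$

$$U=\{v\in\Phi:u_i(v)\ge0\ \ \forall i\in D\}.$$

**Lemma 5.1** *$\Pr(\Omega)$ is the probability that $U\neq\emptyset$, some $\zeta_j$ is negative, and $u_j>0$ on $U$ for every $j$ with $\zeta_j<0$.*

**Proof:** In the space $\mathbb R^{d+1}$ of vectors $(u_0,u)$, consider

$$L_1=\Big\{\sum_{i\in D}u_ig_i=u_0c\Big\},\qquad L_2=\Big\{\sum_{i\in D}u_iq_i=u_0c_2\Big\},$$

$$L_3=\Big\{\sum_{i\in D}u_iq_i-u_0c_2\in(0,\infty)\,b\Big\}.$$

Here $L_1$ is a line, $L_2\supset L_1$ is a subspace of dimension $k+1$, and $L_3$ is an open half of a $(k+2)$-dimensional subspace, bounded by $L_2$.

The matrix with rows $-c,g_1,\dots,g_d$ is standard Gaussian and independent of $b$. So the law of $(L_1,L_2,L_3)$ is invariant under the orthogonal group of $\mathbb R^{d+1}$. This group acts transitively on such triples, and therefore the invariant law is unique. Another triple with an invariant law is formed by the span of $\zeta$, the span of the first $k+1$ columns of $W$, and $\{Wv:v_{k+2}>0\}$. Thus we may identify the two triples.

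Now $L_1$ is spanned by $(1,\gamma)$, so $\gamma_i=\zeta_i/\zeta_0$. The set $L_3\cap\{u_0=0\}$ consists of the positive multiples of the solutions of $\sum u_iq_i=b$. It also consists of the positive multiples of the vectors $u(v)$, $v\in\Phi$. Since $\Omega$ involves only signs, the result follows. ■

From now on, $\Omega$ denotes the event of Lemma 5.1.

Fix $I\subseteq D$ with $|I|=k+1$. Let $B$ be the $(k+2)\times(k+1)$ submatrix of $W$ formed by the rows $\{0\}\cup I$ and the first $k+1$ columns. Let $\bar\zeta,\bar\eta$ be the restrictions of $\zeta,\eta$ to these rows. Choose a unit vector $\tau$ with $B^T\tau=0$, its sign being decided by an independent fair coin, and put $\beta=\tau^T\bar\eta$.

Given $\bar\zeta$, the vector $\tau$ is uniform on the unit sphere of $\bar\zeta^\perp$. Given $(B,\tau)$, the variable $\beta$ is $N(0,1)$. The map $v\mapsto(u_i(v))_{i\in I}$ is an affine bijection from $\Phi$ onto the hyperplane

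$$\sum_{i\in I}\tau_iu_i=\beta.\tag{3}$$

Both of our bounds rest on the event

$$\mathcal A=\{\zeta_i>0\text{ and }\tau_i>0\ \ \forall i\in I\},\qquad\omega_k=2^{k+1}\Pr(\mathcal A).$$

**Lemma 5.2** *Let $\kappa=k+1$ and $H_\kappa=\int_0^\infty(\theta/\sinh\theta)^\kappa\,d\theta$. Then*

$$\omega_k=2\,\pi^{-\kappa-1/2}\,\frac{\Gamma((\kappa+1)/2)}{\Gamma(\kappa/2)}\,H_\kappa,\tag{4}$$

*and $\pi^k\omega_k$ lies between two positive absolute constants. Moreover, for $\varepsilon=\kappa^{-3/2}/16$,*

$$\Pr\big(\min_{i\in I}\tau_i\ge\varepsilon\ \big|\ \mathcal A\big)\ge1/2.\tag{5}$$

**Proof:** Let $R$ be an independent $\chi_\kappa$ variable. Given $\bar\zeta$, the vector $R\tau$ is standard Gaussian in $\bar\zeta^\perp$. Put $s=(\zeta_i/\zeta_0)_{i\in I}$ and $t=(R\tau_i)_{i\in I}$, so that $R\tau_0=-s^Tt$.

The vector $s$ has the Cauchy density $\Gamma(\frac{\kappa+1}2)\pi^{-(\kappa+1)/2}(1+\|s\|^2)^{-(\kappa+1)/2}$. Given $s$, the density of $t$ is

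$$(2\pi)^{-\kappa/2}(1+\|s\|^2)^{1/2}\exp\big(-\tfrac12\|t\|^2-\tfrac12(s^Tt)^2\big).$$

In the product of these densities we insert

$$(1+\|s\|^2)^{-\kappa/2}=\frac{2^{1-\kappa/2}}{\Gamma(\kappa/2)}\int_0^\infty r^{\kappa-1}e^{-r^2(1+\|s\|^2)/2}\,dr$$

and substitute $\xi=rs$. For $\lambda>0$, the change of variable $r^2=\lambda e^\theta$ gives

$$\int_0^\infty r^{-1}e^{-r^2/2-\lambda^2/(2r^2)}\,dr=\int_0^\infty e^{-\lambda\cosh\theta}\,d\theta.$$

Hence, for every Borel set $T\subseteq\mathbb R_+^\kappa$,

$$\Pr(s>0,\ t\in T)=\frac{2^{1-\kappa}\,\Gamma(\frac{\kappa+1}2)}{\pi^{\kappa+1/2}\,\Gamma(\frac\kappa2)}\int_0^\infty\!\!\int_T\int_{\mathbb R_+^\kappa}\prod_{i\in I}e^{-(\xi_i^2+t_i^2)/2-\xi_it_i\cosh\theta}\,d\xi\,dt\,d\theta.\tag{6}$$

In polar coordinates, the integral of one factor over $\mathbb R_+^2$ equals

$$\int_0^{\pi/2}\frac{d\alpha}{1+\cosh\theta\,\sin2\alpha}=\frac\theta{\sinh\theta}.$$

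Taking $T=\mathbb R^\kappa_+$ proves (4). Laplace's method gives $H_\kappa\sim\sqrt{3\pi/(2\kappa)}$, and so $\omega_k\sim\sqrt3\,\pi^{-\kappa}$. Since every $\omega_k$ is positive, the bounds on $\pi^k\omega_k$ follow.

Next impose $t_i\le\delta$ for one index $i$. The corresponding factor in (6) then integrates to at most $\delta\sqrt{\pi/2}$. By the Cauchy–Schwarz inequality, $H_{\kappa-1}/H_\kappa$ is nonincreasing in $\kappa$. It is therefore at most $H_1/H_2=(\pi^2/4)/(\pi^2/6)=3/2$. Thus $\Pr(t_i\le\delta\mid\mathcal A)\le2\delta$.

With $\delta=1/(8\kappa)$ we get $\Pr(\min_it_i\le\delta\mid\mathcal A)\le1/4$. Also, $R$ is independent of $\mathcal A$ and $\Pr(R>2\sqrt\kappa)\le1/4$. Outside these two events, $\tau_i=t_i/R\ge\varepsilon$ for all $i\in I$. ■

**Remark 5.1** The number $\omega_k$ is the expected solid angle of the cone spanned by $k+1$ independent uniform points on a half-sphere of $\mathbb R^{k+1}$. Indeed, for $k+2$ Gaussian vectors in $\mathbb R^{k+1}$, the linear dependence and the vector of first coordinates have directions distributed as those of $\bar\zeta$ and $\tau$. An exact formula for this angle and its asymptotics are due to Kabluchko (Refs. 13, 14). We went through (6) because it also gives (5).

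For the upper bound, we let each improving edge select one vertex of $U$.

**Proposition 5.1** $\ \Pr(\Omega)\le C_3\,2^{-d}\binom dk\,\omega_k$.

**Proof:** Let $X$ be the number of indices $j$ with $\zeta_j<0$. Suppose that $\Omega$ holds, and take one such $j$. The minimum of $u_j$ on $U$ is positive and is attained at a vertex $v$. Exactly $k$ of the functions $u_i$ vanish at $v$. Call their index set $I'$, and let $I=I'\cup\{j\}$. Then

$$\zeta_j<0,\qquad\zeta_i>0\ \text{ and }\ \tau_i\tau_j<0\quad\forall i\in I',\qquad\beta/\tau_j>0,\tag{7}$$

$$u_h(v)>0\quad\forall h\in D\setminus I.\tag{8}$$

Indeed, $\zeta_i>0$ because $u_i$ vanishes at a point of $U$. By (3), $u_j=(\beta-\sum_{i\in I'}\tau_iu_i)/\tau_j$. So the minimality of $v$ gives $\tau_i\tau_j<0$, and $u_j(v)>0$ gives $\beta/\tau_j>0$.

Now fix an arbitrary pair $(I',j)$ with $|I'|=k$ and $j\notin I'$. Define $v\in\Phi$ by $u_i(v)=0$ for $i\in I'$. Let $\mathcal B$ be the event (7), and let $\mathcal C$ be the event that both (7) and (8) hold. On $\Omega$, at least $X$ of the $\ell\binom dk$ events of type $\mathcal C$ occur. By symmetry,

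$$\Pr(\Omega)\le\ell\binom dk\,\mathbb E\big[\mathbf 1_{\mathcal C}/X\big].\tag{9}$$

Condition on the rows $\{0\}\cup I$, which determine $\mathcal B$ and $v$. Let $\varphi$ be the angle between $v$ and the first coordinate vector. The other $\ell-1$ rows are independent standard Gaussian vectors. Each satisfies $u_h(v)>0$ with probability $1/2$. Given this, it satisfies $\zeta_h<0$ with probability $\varphi/\pi$.

Hence, on $\mathcal B$ and given (8), $X-1$ is binomial with parameters $\ell-1$ and $\varphi/\pi$. A binomial variable $Y$ with parameters $n,\sigma$ satisfies $\mathbb E[1/(1+Y)]\le1/((n+1)\sigma)$. Therefore

$$\mathbb E\big[\mathbf 1_{\mathcal C}/X\big]\le2^{1-\ell}\,\frac\pi\ell\ \mathbb E\big[\mathbf 1_{\mathcal B}/\sin\varphi\big].\tag{10}$$

Replacing $W_j$ by $-W_j$ turns the conditions on $\zeta$ and $\tau$ in (7) into the following: all $\zeta_i$, $i\in I$, are positive, and all $\tau_i$, $i\in I$, have the same sign. This has probability $2\Pr(\mathcal A)$. The condition on $\beta$ contributes a factor $1/2$. Thus $\Pr(\mathcal B)=\Pr(\mathcal A)$.

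The vector $v$ spans the kernel of the rows $\{0\}\cup I'$, which is a uniformly distributed line in $\mathbb R^{k+2}$. Consequently,

$$\mathbb E[\sin^{-k}\varphi]=\frac{\pi}{\int_0^\pi\sin^k\alpha\,d\alpha}\le k+1.$$

By Hölder's inequality,

$$\mathbb E\big[\mathbf 1_{\mathcal B}/\sin\varphi\big]\le(k+1)^{1/k}\Pr(\mathcal A)^{1-1/k}.$$

By Lemma 5.2, $\Pr(\mathcal A)$ is at least a constant times $(2\pi)^{-k}$. So the right-hand side is at most a constant times $\Pr(\mathcal A)=2^{-k-1}\omega_k$. Substitution in (10) and (9) concludes the proof. ■

For the lower bound, we count only the cases in which $U$ is a simplex.

**Proposition 5.2** $\ \Pr(\Omega)\ge C_4\,k^{-5/2}\,2^{-d}\binom dk\,\omega_k$. *If $\ell=1$, then $\Pr(\Omega)=2^{-d}\binom dk\,\omega_k$.*

**Proof:** If $\ell=1$, then $I=D$ and $U$ is described by (3) and $u\ge0$. This set is nonempty with $u_j>0$ on it iff $j$ is the only index for which $\tau_j$ has the sign of $\beta$. So $\Omega$ is the disjoint union of the $d$ events (7), each of probability $2^{-d}\omega_k$.

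Let $\ell\ge2$. Fix $I$ with $|I|=k+1$ and an index $h_0\in D\setminus I$. On the event $\mathcal A\cap\{\beta>0\}$, equation (3) shows that $\{v\in\Phi:u_i(v)\ge0\ \forall i\in I\}$ is a simplex. Its vertices are

$$v^i=\big(v'+(\beta/\tau_i)B^+e_i,\ 1\big),\quad i\in I,\qquad\text{where }v'=-B^+\bar\eta.$$

Here $B^+$ is the pseudoinverse of $B$ and $e_i$ is a coordinate vector. Define

$$\mathcal G_I=\mathcal A\cap\{\beta>0\}\cap\{\zeta_{h_0}<0\}\cap\{u_h(v^i)>0\ \ \forall h\in D\setminus I,\ \forall i\in I\}.$$

On $\mathcal G_I$, the set $U$ is this simplex, and $I$ is the set of indices $i$ for which $u_i$ vanishes somewhere on $U$. Hence the events $\mathcal G_I$ are disjoint and contained in $\Omega$.

We bound $\Pr(\mathcal G_I)$ by revealing the data in three stages. Let $F$ be the Frobenius norm of $B^+$, and let $v^0=(v',1)$.

*First reveal $B$ and $\tau$.* By (5), with probability at least $2^{-k-2}\omega_k$ the event $\mathcal A$ holds and $\min_{i\in I}\tau_i\ge\varepsilon$.

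*Next reveal $\bar\eta$.* Since $B^+\tau=0$, the vector $v'$ and the number $\beta$ are conditionally independent. The vector $v'$ is centered Gaussian, with $\mathbb E\|v'\|^2=F^2$ and $\mathbb E\|v'\|^4\le3F^4$. The Paley–Zygmund inequality gives $\Pr(\|v'\|\ge F/2)\ge3/16$. Put $\delta=1/(16\ell)$. By the symmetry of $v'$, the conditions

$$\|v'\|\ge F/2,\qquad v'_1\le0,\qquad0<\beta\le\varepsilon\delta\tag{11}$$

hold together with conditional probability at least $(3/32)\,\varepsilon\delta/3$.

*Finally reveal the rows $h\in D\setminus I$,* assuming the outcomes above. Write

$$W_h=\xi\,v^0/\|v^0\|+W_h^\perp,$$

where $\xi$ is $N(0,1)$ and independent of the component $W_h^\perp$ orthogonal to $v^0$. Let $M$ be the linear map that deletes the last coordinate and then applies $(B^+)^T$. Its Frobenius norm is $F$. So $Y=\|MW_h^\perp\|$ is independent of $\xi$ and satisfies $\mathbb EY\le F$. For each $i\in I$,

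$$\big|u_h(v^i)-\xi\|v^0\|\,\big|=\frac\beta{\tau_i}\,|(MW_h)_i|\le\delta\,(|\xi|F+Y).$$

Suppose that $\xi>0$ but $u_h(v^i)\le0$ for some $i$. As $\|v^0\|\ge F/2$ and $\delta\le1/4$, we must have $0<\xi\le4\delta Y/F$. The probability of this is at most $4\delta/\sqrt{2\pi}\le2\delta$. Therefore $u_h$ is positive at all the $v^i$ with probability at least $1/2-2\delta$.

By (11), the angle between $v^0$ and the first coordinate vector is at least $\pi/2$. So $\Pr(\xi>0,\ \zeta_h<0)\ge1/4$, and the two requirements on row $h_0$ are met with probability at least $1/4-2\delta$. The rows are independent. Hence this stage succeeds with probability at least

$$(1/4-2\delta)(1/2-2\delta)^{\ell-2}\ge\tfrac38\,2^{-\ell}.$$

Multiplying the three estimates, we get $\Pr(\mathcal G_I)\ge C_5\,2^{-d}\omega_k\,\varepsilon/\ell$. There are $\binom d{k+1}=\frac\ell{k+1}\binom dk$ sets $I$, and $\varepsilon=(k+1)^{-3/2}/16$. Summing over $I$ gives the result. ■

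We now reach the main result.

**Theorem 5.1** *There are absolute constants $C_1,C_2>0$ such that, for all $k,\ell\ge1$ and $m\ge k+\ell$,*

$$C_1k^{-5/2}\,\pi^{-k}\le\frac{\mathbb EN_L'}{\mathbb EN_E}\le C_2\,\pi^{-k}.$$

*The ratio does not depend on $m$. For $\ell=1$ it equals $\omega_k$, which is asymptotic to $\sqrt3\,\pi^{-k-1}$.*

**Proof:** Combine (2), Propositions 5.1 and 5.2, and Lemma 5.2. ■

The next corollary measures the share of the points proposed by (P) that are local solutions of LBP.

**Corollary 5.1** *If $k\le\ell$, then $\ C_6k^{-7/2}\pi^{-k}\le\mathbb EN_L/\mathbb EN_P\le C_7\pi^{-k}$.*

**Proof:** For $k\le\ell$, Theorem 4.1 gives $\mathbb EN_E\le\mathbb EN_P\le(k+1)\mathbb EN_E$. It also gives

$$0\le\mathbb EN_L-\mathbb EN_L'\le p=\mathbb EN_E\Big/\binom dk.$$

Since $\binom dk\ge\binom{2k}k\ge4^k/(2k+1)$ and $4>\pi$, the last quantity is at most a constant times $\pi^{-k}\,\mathbb EN_E$. Now apply Theorem 5.1. ■

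Random instances with many constraints are rarely feasible, so we also condition on the event $\mathcal F$ that LBP is feasible. Define

$$\psi(\rho)=(1+\rho)\log(1+\rho)-\rho\log\rho-\rho\log\pi,\qquad\rho>0.$$

This function is strictly concave, is positive near $0$, and tends to $-\infty$. It thus has exactly one positive zero, $\rho^*\approx1.445$.

**Corollary 5.2** *If $m\ge2d$, then*

$$C_8\,k^{-7/2}\pi^{-k}\binom dk\le\mathbb E[N_L\mid\mathcal F]\le1+C_2\,\pi^{-k}\binom dk.\tag{12}$$

*Let $\ell\to\infty$ and $k/\ell\to\rho\in(0,\infty)$.*

*(i) If $\rho<\rho^*$ and $m\ge2d$, then $\ell^{-1}\log\mathbb E[N_L\mid\mathcal F]\to\psi(\rho)>0$.*

*(ii) If $\rho>\rho^*$, then $\Pr(N_L\ge2\mid\mathcal F)\le e^{(\psi(\rho)+o(1))\ell}\to0$ for any $m\ge d$.*

**Proof:** By Theorem 4.1, $\Pr(\mathcal F)\ge p$ for all $m\ge d$, and $\Pr(\mathcal F)\le(k+1)p$ for $m\ge2d$. Both $N_L$ and $N_L'$ vanish outside $\mathcal F$, and $N_L'\le N_L\le N_L'+1$. So (12) follows from Theorem 5.1. For every $m\ge d$, we likewise obtain

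$$\Pr(N_L\ge2\mid\mathcal F)\le\mathbb E[N_L'\mid\mathcal F]\le C_2\,\pi^{-k}\binom dk.$$

By Stirling's formula, $\ell^{-1}\log\big(\pi^{-k}\binom dk\big)\to\psi(\rho)$. This proves (i) and (ii). ■

**Remark 5.2** When $N_L\le1$ and LBP has a global solution, any method that returns a local solution of LBP solves the problem globally. Problem (P) shows no such transition. For $m\ge2d$ we have $\mathbb E[N_E\mid\mathcal F]\ge\binom dk/(k+1)$, which is exponential in $\ell$ for every $\rho>0$.

**Remark 5.3** The lower bounds concern expectations, and we do not prove that they hold with high probability. Theorem 5.1 compares two counts. It is not the probability that a vertex equilibrium point passes the local optimality test of Ref. 1, since one local solution can belong to many such pairs. The upper bound has the right order for $\ell=1$. The exact power of $k$ for large $\ell$ remains open.

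### 5.1 Nonnegative variables

The formulation in Ref. 1 has $x\ge0$ and $y\ge0$. The second condition can be obtained by using the slacks of $\ell$ of our constraints as the follower's variables. This invertible affine change preserves all the counts, although the transformed coefficients are no longer independent Gaussians. The first condition does alter the counts.

**Theorem 5.2** *Add the constraints $x\ge0$ to LBP and to $Z$, and put $n=m-\ell$. Then*

$$\mathbb EN_E=2^{-m-k}\binom m\ell\binom{n+k}k,\qquad C_9k^{-5/2}\,\mathbb E\pi^{-K}\le\frac{\mathbb EN_L'}{\mathbb EN_E}\le C_{10}\,\mathbb E\pi^{-K},$$

*where $K$ has the hypergeometric law $\Pr(K=j)=\binom kj\binom nj\big/\binom{n+k}k$.*

**Proof:** For $Q\subseteq\{1,\dots,k\}$, deleting the variables $x_r$, $r\notin Q$, leaves a Gaussian instance with $|Q|$ free leader's variables. The vertices of $Z$ at which $x$ has support $Q$ are the vertices of this smaller instance with $x_Q>0$.

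At such a vertex, the right-hand side of (1) acquires the terms $\sigma_rx_r'$, $r\notin Q$, where $\sigma_r=(c_1)_r-\sum_{i\in D}\gamma_i(A_1)_{ir}$. Increasing $x_r$ while keeping the constraints of $D$ active preserves feasibility. So each criterion of Proposition 3.2 is the criterion for the smaller instance together with $\sigma_r<0$ for all $r\notin Q$.

Changing the signs of $(c_1)_r$ and of column $r$ of $A_1$ reverses $x_r$ if $r\in Q$ and reverses $\sigma_r$ otherwise. It preserves $\gamma$ and $S(z)$. Hence the $k$ additional sign conditions contribute a factor $2^{-k}$. It follows that $\mathbb EN_E$ and $\mathbb EN_L'$ are the averages of their values for $j$ free leader's variables, with weights $2^{-k}\binom kj$.

For $j$ free variables, the expected number of vertex equilibrium points is $2^{-m}\binom m\ell\binom nj$. Vandermonde's identity gives the first formula. It also shows that $\mathbb EN_L'/\mathbb EN_E$ is the average of the ratios for $j$ free variables under the law of $K$.

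For $j\ge1$ these ratios are bounded by Theorem 5.1. For $j=0$ the ratio is $1-\Pr(u>0\mid\gamma>0)$, where $u$ is the unique solution of $\sum_{i\in D}u_iq_i=b$. It lies in $[1/2,1]$ by the symmetry $b\mapsto-b$. ■

### 5.2 Examples

Formula (4) gives $\omega_1=1/6$ and $\omega_2=3/\pi^2-1/4\approx0.054$. The first value can be checked directly in the model with free variables.

Take $k=\ell=1$ and $m=2$, so that $Z$ is a wedge in the plane and $\mathbb EN_E=1/2$. With probability $1/2$, exactly one of its two edges is feasible to LBP. This is the only case in which the apex can be a local solution without solving the relaxation. The directions of the edges are then two uniform points of a half-circle, at an expected angle $\pi/3$. The apex counts in $N_L'$ when the objective decreases along the feasible edge and increases along the other, which has probability $(\pi/3)/(2\pi)=1/6$. So $\mathbb EN_L'=1/12=\omega_1\,\mathbb EN_E$.

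Now consider feasible instances with free variables and $m\ge2d$. For fixed $k$, inequality (12) shows that the expected number of local solutions has order $\ell^k$. For $k=\ell$, there are on average $4^\ell$ vertex equilibrium points and $(4/\pi)^\ell$ local solutions, up to polynomial factors. For $k=2\ell$, the expected number of vertex equilibrium points is $(27/4)^\ell$ up to such factors. Yet the probability of having two local solutions is at most a constant times $(27/(4\pi^2))^\ell<0.69^\ell$.
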